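\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\SHAP}{\mathrm{SHAP}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate SHAP Explanation of Typical Entities\\ over Mean-Field Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the SHAP-scores of a black-box classifier can be approximated in polynomial time, for typical entities, over a class of probability spaces in which inference is NP-hard. The class consists of the pairwise graphical models over bounded domains whose interaction matrix has bounded norm, and in which the squared interactions of each of the $n$ features sum to at most $\delta$. If the entity is drawn from the space and $\delta\log(n/\varepsilon)\le c\varepsilon^3$, then with high probability we compute all its scores within additive error $\varepsilon$. Here $c$ depends only on the norm and the domain size. The reason is that fixing a random $\varepsilon$-fraction of the entity's features makes the Gibbs sampler converge quickly, at any fixed temperature. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an algorithm given the space and one entity can avoid neither the restriction to typical entities nor a lower limit on $\varepsilon$.
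\end{abstract}

\section{Introduction}\label{sec:intro}

When a classifier rejects a loan application, an explanation score ranks the applicant's features by their share in that outcome. The scores compare the applicant with the rest of the population, so they depend on a probability space. Bertossi, Li, Schleich, Suciu and Vagena~\cite{BLSSV} studied the SHAP-score~\cite{LL} and their own causal score, RESP, over two such spaces. The product space ignores all correlations, and exact SHAP is \#P-hard over it. The empirical space keeps the correlations, but it is too sparse for RESP. They concluded by asking for spaces that are realistic and still allow black-box explanations to be computed efficiently.

Later work looked for the answer among spaces with tractable inference. Exact SHAP is in polynomial time for suitable white-box classifiers over product spaces~\cite{VLSS,ABBM} and Markov chains~\cite{MH}. It is hard over naive Bayes, empirical and hidden Markov distributions~\cite{VLSS,MBKH}. For a black-box classifier one settles for an additive approximation. Monte Carlo methods provide one, as long as the space can be sampled conditioned on a given set of feature values~\cite{SK,AJL}. This appears to exclude general graphical models with strong dependence, where even unconditional sampling is NP-hard.

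In this paper we show that tractable inference is not necessary. We use two properties of the explanation problem. First, the applicant is a member of the population, and is therefore an exact sample from every conditional distribution that SHAP refers to. Second, SHAP conditions on a \emph{random} set of features. We prove that together these properties make the ordinary Gibbs sampler converge quickly in every \emph{mean-field space}, provided that the random set is not too small.

A mean-field space is a pairwise graphical model over bounded domains, described by two parameters. The norm of its interaction matrix is at most a constant $\beta$, which may be arbitrarily large. The squared interactions of each feature sum to at most $\delta$, which should be small. The graph and the signs of the interactions are arbitrary, and the population may split into exponentially many well-separated clusters. Suppose that $\delta\log(n/\varepsilon)\le c\varepsilon^3$, and that the entity is drawn from the space. With probability $1-1/n$ we obtain all $n$ SHAP-scores within $\varepsilon$, using $\tilde O(1/\varepsilon^2)$ calls to the classifier and $\tilde O(n/\varepsilon^3)$ resampling steps. Each step redraws one feature given all the others. This is the same conditional distribution that RESP uses, and it can be learned from data.

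The convergence theorem is our main technical result, and to our knowledge it is new. Fast mixing of Ising models is known when the spectrum of the interaction matrix lies in an interval of length less than one~\cite{EKZ}, and at low temperature under a high-overlap condition~\cite{BER}. The closest results are those of Koehler, Lee and Risteski~\cite{KLR} and of Koehler, Lee and Vuong~\cite{KLV}. They allow $r$ large eigenvalues at a cost exponential in $r$, and the second paper starts the chain from data, as we do. Our spaces can have on the order of $\delta n$ large eigenvalues. Convergence from warm starts is also studied in~\cite{EEGP,HMRW}.

The effect of fixing, or \emph{pinning}, random variables has been studied in physics~\cite{CB}, and it is known to decorrelate typical pairs of variables~\cite{Mon,RT}. Pinning and related decompositions describe mean-field models up to $o(n)$ errors in free energy or transport distance~\cite{BM,EG,JKR}. Such errors say nothing about the expectation of a black-box classifier, which may be a parity. We need, and prove, convergence in total variation.

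Our contributions are as follows:
\begin{itemize}
\item We define mean-field spaces, and allow arbitrary dependence inside groups of at most $b$ features; Sec.~\ref{sec:space}.
\item We prove that pinning a random $t$-fraction of a typical entity makes the Gibbs sampler converge in $O(t^{-b}\log(n/t))$ sweeps, provided that $\delta\log(n/t)\le ct^{3b}$; Sec.~\ref{sec:mix}.
\item We derive the SHAP algorithm for typical entities, under the same condition with $\varepsilon$ in place of $t$. If the marginal parameters are polynomially bounded, a polynomial-size sample can replace knowledge of the space; Sec.~\ref{sec:algo}.
\item We show that a constant error is NP-hard to achieve for arbitrary entities. For a typical entity and no further samples, error $\delta^{1+\theta}$ is out of reach for every $\theta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$; Sec.~\ref{sec:hard}.
\end{itemize}

\section{Problem Definition}\label{sec:problem}

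There are $n$ features $F_1,\dots,F_n$ with finite domains, and an \emph{entity} assigns a value to each. A classifier $L$ maps entities to $[0,1]$, and we can only evaluate it. The population is a distribution $\Omega$ that gives every entity positive probability. For $S\subseteq[n]$ we write $\e_S$ for the values of $\e$ on $S$.

Let $\e^\star$ be the entity to be explained, and let
\[
v(S)=\E_{\e\sim\Omega}\left[L(\e)\mid \e_S=\e^\star_S\right].
\]
The COUNTER-score of $F_i$ is $v([n])-v([n]\setminus\{i\})$. The RESP-score is obtained from COUNTER-scores of entities that differ from $\e^\star$ on a contingency set~\cite{BLSSV}. Both need only the distribution of one feature given all the others.

The SHAP-score needs much more. Give the features independent arrival times $t_1,\dots,t_n$, uniform in $[0,1]$. The \emph{contribution} of $F_i$ is $c_i=v(\{j:t_j\le t_i\})-v(\{j:t_j<t_i\})$, and $\SHAP(\e^\star,F_i)$ is its expectation over the arrival times. Write $S\sim t$ when $S$ contains each feature independently with probability $t$. Conditioning on $t_i$ gives Owen's formula~\cite{Owen}:
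\begin{equation}\label{eq:owen}
\SHAP(\e^\star,F_i)=\int_0^1\E_{S\sim t}\left[v(S\cup\{i\})-v(S\setminus\{i\})\right]dt .
\end{equation}
The contributions telescope, so
\begin{equation}\label{eq:sum}
\sum_i\SHAP(\e^\star,F_i)=L(\e^\star)-\E[L(\e)].
\end{equation}

Our problem is to approximate all $n$ scores of a \emph{typical} entity. This means that $\e^\star\sim\Omega$, and that the failure probability is taken over both $\e^\star$ and the algorithm's coins. A bound $\alpha$ on this probability also covers any subpopulation of mass $\pi$, such as the rejected applicants, with failure probability at most $\alpha/\pi$.

\section{The Mean-Field Space}\label{sec:space}

Features often come in small families that measure nearly the same thing, like the subscales of the credit model in~\cite{BLSSV}. We therefore partition the features into \emph{groups} of size at most $b$. The reader may take $b=1$ on a first reading. Let $\X_g$ be the set of joint values of group $g$, and assume $|\X_g|\le q$. We identify each value in $\X_g$ with a standard basis vector of $\R^{\X_g}$. An entity then becomes a vector $x=(x_g)_g$ of dimension at most $qn$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

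\begin{definition}\label{def:mf}
Let $\beta>0$ and $0<\delta\le1$. A \emph{$(\beta,\delta)$-mean-field space} is a distribution
\[
\Omega(x)\propto\exp\left(\ip{h}{x}+\tfrac12\ip{x}{Jx}\right),
\]
where $h$ is any real vector, and $J$ is a symmetric matrix whose blocks $J_{gj}$ satisfy
\[
J_{gg}=0,\qquad \|J\|\le\beta,\qquad \sum_j\|J_{gj}\|^2\le\delta\quad\text{for every }g .
\]
\end{definition}

We assume that the rows and columns of each block sum to zero. This loses nothing, because centering the blocks only changes $h$ and increases no norm. From now on, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\beta$, $q$ and $b$. For a vector or matrix, $O(\cdot)$ bounds its norm.

The product space is the case $b=1$, $J=0$. Since $h$ is unrestricted, the features within a group may be as strongly dependent as we like. For features $z_i\in\{-1,1\}$ and an Ising model proportional to $\exp(\frac12\sum_{i\ne j}A_{ij}z_iz_j+\sum_ih_iz_i)$, we can take
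\begin{equation}\label{eq:ising}
\beta=2\|A\|,\qquad \delta=4\max_i\sum_jA_{ij}^2 .
\end{equation}
Thus any graph of maximum degree $k$, with interactions of either sign and size $O(1/k)$, gives $\delta=O(1/k)$. A factor model also qualifies. If $A$ is the off-diagonal part of a matrix of rank $r$ and bounded norm, whose unit eigenvectors for nonzero eigenvalues have entries $O(1/\sqrt n)$, then $\delta=O(r/n)$. In both examples no single interaction is strong, yet their joint effect can determine most of an entity.

Given the other groups, $x_g$ has the distribution $\sigma_g((Jx)_g)$, where
\[
\sigma_g(y)(a)\propto\exp\left(h_g(a)+y(a)\right),\qquad a\in\X_g .
\]
We call $(Jx)_g$ the \emph{field} at $g$. It does not depend on $x_g$. Hence COUNTER and RESP take as many classifier calls here as over the product space, and they are defined for every contingency.

\begin{definition}
The \emph{resampling chain} with pinned set $S$ gives every group a Poisson clock of rate one. When a clock rings, the features of that group outside $S$ are redrawn from $\Omega$, conditioned on the current values of all other features. We write $P^S_s(\e,\cdot)$ for the distribution at time $s$ of the chain started at $\e$.
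\end{definition}

This is the Gibbs sampler. Each step preserves $\Omega(\cdot\mid\e_S)$, and running until time $s$ takes at most $ns$ steps in expectation.

\section{Resampling a Typical Entity}\label{sec:mix}

With nothing pinned, the chain may need exponential time to leave the cluster in which it starts. A small random pinned set removes this obstacle.

\begin{theorem}\label{th:mix}
Let $\Omega$ be a $(\beta,\delta)$-mean-field space, let $0<t\le1$, and draw $\e\sim\Omega$ and $S\sim t$ independently. Then, for every $s\ge0$,
\[
\E\left\|P^S_s(\e,\cdot)-\Omega(\cdot\mid\e_S)\right\|_{\TV}\le Cn^2t^{-3b}\left(e^{-ct^bs}+e^{-ct^{3b}/\delta}\right).
\]
\end{theorem}

The proof spends the pinned set in two parts. The first part is a random sample of each field's inputs, so it confines all fields to a narrow window. A distribution confined to such a window cannot be unstable there: its linearized feedback is at most $1+o(1)$. The second part deletes a random fraction of the groups, which brings the feedback strictly below $1$. We then modify the chain outside the window, show that the modified chain forgets every starting point, and observe that the true chain almost never sees the modification.

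We use the matrix Bernstein inequality~\cite[Thm.~1.4]{Tropp}. If $X_k$ are independent, centered, symmetric $d\times d$ matrices with $\|X_k\|\le r$ and $\|\sum_k\E X_k^2\|\le\omega$, then
\begin{equation}\label{eq:bern}
\Pr\Big[\lambda_{\max}\Big(\sum_kX_k\Big)\ge z\Big]\le d\exp\left(-\frac{z^2}{2\omega+2rz/3}\right).
\end{equation}

\subsection{Setup}

Put $\rho=t^b/2$ and $\eta=c_1\rho$, where $c_1\le1$ is a small constant. The constants in $O(\cdot)$ in the lemmas below do not depend on $c_1$. We may assume
\begin{equation}\label{eq:delta}
\delta\le\eta^3,
\end{equation}
since otherwise the bound in Theorem~\ref{th:mix} exceeds $1$ for a suitable $C$.

We generate $S$ as $S_0\cup S_1$, with $S_0$ and $S_1$ independent, and independently across groups. The set $S_1$ contains all of group $g$ with probability $\rho$, and none of it otherwise. For each proper subset $A$ of $g$, we let $\Pr[S_0\cap g=A]=\Pr[S\cap g=A]/(1-\rho)$. The remaining probability is
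\[
\rho_g:=\Pr[g\subseteq S_0]=\frac{t^{|g|}-\rho}{1-\rho}\ge\rho .
\]
The union has the required distribution. Let $U$ be the set of groups not contained in $S_1$.

Let $\nu=\Omega(\cdot\mid\e_{S_0})$. It has the same form as $\Omega$, with $h_g(a)=-\infty$ for the values $a$ that conflict with $\e_{S_0}$. For the rest of this section, $\sigma_g$ is defined with this modified $h$. The resampling chain then updates exactly the groups $g\in U$, drawing $x_g$ from $\sigma_g((Jx)_g)$.

The Jacobian of $\sigma_g$ is the covariance matrix $V_g(y)=\operatorname{diag}\sigma_g(y)-\sigma_g(y)\sigma_g(y)^\top$, and $0\preceq V_g(y)\preceq I$. If $|y'-y|\le r$, then
\begin{equation}\label{eq:ratio}
e^{-2r}\sigma_g(y)\le\sigma_g(y')\le e^{2r}\sigma_g(y)\quad\text{entrywise.}
\end{equation}
A variance is a minimum of mean squared deviations, so the same bounds hold for $V_g$ in the semidefinite order. Therefore, for $r=O(1)$,
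\begin{equation}\label{eq:rel}
V_g(y')=V_g(y)^{1/2}\,(I+O(r))\,V_g(y)^{1/2}.
\end{equation}
In particular, $\sigma_g$ has bounded second derivatives.

\subsection{The Window}

We estimate the field at $g$ from the groups pinned by $S_0$, leaving out the largest interactions:
\[
y_g=\sum_{j:\ j\subseteq S_0,\ \|J_{gj}\|\le2\delta/\eta}\frac{J_{gj}\e_j}{\rho_j}.
\]
The \emph{window} is $\Win=\{x:|(Jx)_g-y_g|\le\eta\text{ for all }g\}$. It depends only on $S_0$ and $\e_{S_0}$.

\begin{lemma}\label{lem:window}
$\E[\nu(\Win^c)]=\Pr[\e\notin\Win]\le\kappa$, where $\kappa=2qn\exp(-\eta^2\rho/(12q\delta))$.
\end{lemma}

\begin{proof}
The equality holds because $\e$ has distribution $\nu$ given $S_0$ and $\e_{S_0}$. For the inequality, fix $\e$. The omitted blocks have total norm at most $\delta/(2\delta/\eta)=\eta/2$. The remaining part of $y_g-(J\e)_g$ is the sum of the independent centered vectors $(\mathbf 1[j\subseteq S_0]/\rho_j-1)J_{gj}\e_j$. In each coordinate the terms are bounded by $2\delta/(\eta\rho)$, and their variances sum to at most $\delta/\rho$. Apply~\eqref{eq:bern} with $d=1$ and $z=\eta/(2\sqrt q)$, and take a union bound over both signs and at most $qn$ coordinates.
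\end{proof}

\subsection{Stability}

Let $V_0$ be the block-diagonal matrix with blocks $V_g(y_g)$. Define
\[
G=(V_0+\eta^2I)^{1/2},\qquad W=GJG .
\]
The matrix $W$ measures the feedback of the linearized chain. We have $\|G\|^2\le2$, $\|G^{-1}\|\le1/\eta$ and $\|V_0^{1/2}G^{-1}\|\le1$.

\begin{lemma}\label{lem:stable}
If $\nu(\Win^c)\le\eta^3$, then $W\preceq(1+O(\eta))I$.
\end{lemma}

\begin{proof}
Let $x\sim\nu$, and let $V(x)$ be block-diagonal with blocks $V_g((Jx)_g)$. Consider the residuals $\xi_g=x_g-\sigma_g((Jx)_g)$. Conditioned on the groups other than $g$, the vector $\xi_g$ has mean zero, and both $\xi_g\xi_g^\top$ and $\xi_gx_g^\top$ have mean $V_g((Jx)_g)$.

For $j\ne g$, put $y'=(Jx)_j-J_{jg}x_g$, which does not depend on $x_g$. By Taylor's formula,
\[
\xi_j=\left(x_j-\sigma_j(y')\right)-V_j(y')J_{jg}x_g+O(\|J_{gj}\|^2).
\]
The first term does not depend on $x_g$, and $V_j(y')=V_j((Jx)_j)+O(\|J_{gj}\|)$. Hence
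\[
\E[\xi_g\xi_j^\top]=-\E\left[V_g((Jx)_g)\,J_{gj}\,V_j((Jx)_j)\right]+O(\|J_{gj}\|^2).
\]
A block matrix whose $(g,j)$ block is $O(\|J_{gj}\|^2)$ has norm $O(\delta)$, by the Schur test. Therefore
\begin{equation}\label{eq:fisher}
0\preceq\E[\xi\xi^\top]=\E\left[V(x)-V(x)JV(x)\right]+O(\delta).
\end{equation}

We multiply~\eqref{eq:fisher} by $G^{-1}$ on both sides. For $x\in\Win$, equation~\eqref{eq:rel} gives $V(x)=V_0^{1/2}(I+O(\eta))V_0^{1/2}$. It follows that $G^{-1}V(x)G^{-1}\preceq(1+O(\eta))I$, and that
\[
V(x)G^{-1}=V_0G^{-1}+O(\eta)=G-\eta^2G^{-1}+O(\eta)=G+O(\eta).
\]
So $G^{-1}V(x)JV(x)G^{-1}=W+O(\eta)$ on $\Win$. The points outside $\Win$ and the error term in~\eqref{eq:fisher} contribute $O((\nu(\Win^c)+\delta)/\eta^2)$, which is $O(\eta)$ by~\eqref{eq:delta}. Thus $0\preceq(1+O(\eta))I-W$.
\end{proof}

The lemma covers all directions at once and needs no union bound, because $W$ is fixed once $S_0$ and $\e_{S_0}$ are. For small $c_1$, its conclusion implies $W\preceq(1+\rho/8)I$. We now use $S_1$. Let $W_U$ be the principal submatrix of $W$ on the groups in $U$.

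\begin{lemma}\label{lem:strict}
Fix $S_0$ and $\e_{S_0}$ such that $W\preceq(1+\rho/8)I$. Then $W_U\preceq(1-\rho/2)I$, except with probability $qn\exp(-\rho^2/(280\delta))$ over $S_1$.
\end{lemma}

\begin{proof}
Let $Y$ be the positive part of $W-(\rho/8)I$. Then $W\preceq Y+(\rho/8)I$ and $0\preceq Y\preceq I$. Also $Y\preceq2W^2/\rho$, because $z-\rho/8\le2z^2/\rho$ for all real $z$.

Let $I_g$ be the projection onto the coordinates of $g$, and put $Y_g=Y^{1/2}I_gY^{1/2}$. Then $Y_g\succeq0$, $\sum_gY_g=Y$, and
\[
\|Y_g\|=\|I_gYI_g\|\le\frac2\rho\sum_j\|W_{gj}\|^2\le\frac{8\delta}\rho .
\]
The principal submatrix $Y_U$ has the same norm as $\sum_{g\in U}Y_g$, whose mean is $(1-\rho)Y$. Apply~\eqref{eq:bern} to $X_g=(\mathbf 1[g\in U]-(1-\rho))Y_g$, with $r=8\delta/\rho$, $\omega=8\delta$ and $z=\rho/4$. Outside an event of the stated probability, $\lambda_{\max}(W_U)\le1-\rho+\rho/4+\rho/8$.
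\end{proof}

\subsection{The Clipped Chain}

Choose an odd, twice continuously differentiable function $\chi:\R\to\R$ with $0\le\chi'\le1$ and $|\chi''|\le2/\eta$, such that $\chi(z)=z$ for $|z|\le\eta$ and $\chi'(z)=0$ for $|z|\ge2\eta$. Let $\chi_g$ apply $\chi$ to every coordinate in an orthonormal eigenbasis of $V_g(y_g)$. Define
\[
\tilde\sigma_g(z)=\sigma_g\left(y_g+\chi_g(z-y_g)\right),\qquad p_g(x)=\tilde\sigma_g((Jx)_g).
\]
The \emph{clipped chain} redraws each $g\in U$ from $p_g(x)$ at rate one, and keeps the other groups at their values in $\e$. We write $\tilde P_s$ for its kernel. It need not be reversible, but at every $x\in\Win$ it makes the same moves as the resampling chain.

The next lemma is a gradient estimate in the style of Bakry and \'Emery~\cite{BE}; see~\cite{BCDP} for discrete Bochner identities. Clipping makes the slopes of the updates vary with $x$, so we need a single quadratic form that contracts for all slopes. Such forms are known for deterministic neural networks with symmetric weights~\cite{CGDRB}. We borrow that idea, with a different form.

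\begin{lemma}\label{lem:clip}
Let $\gamma=1/(2+2\beta)$. If $c_1$ is small enough and $W_U\preceq(1-\rho/2)I$, then for any two states $x,x'$ of the clipped chain,
\[
\|\tilde P_s(x,\cdot)-\tilde P_s(x',\cdot)\|_{\TV}\le O(n^{3/2}/\eta)\,e^{-\gamma\rho s/4}.
\]
\end{lemma}

\begin{proof}
All group indices range over $U$, and we drop the subscript from $W_U$, $J_U$ and $G_U$. Fields are still computed from the whole entity.

\emph{Step 1: the slopes.} Let $\tilde V(x)$ be block-diagonal, with the Jacobian of $\tilde\sigma_g$ at $(Jx)_g$ as its block $\tilde V_g(x)$. Since $|\chi_g|\le2\sqrt q\,\eta$, equation~\eqref{eq:rel} gives $\tilde V(x)=V_0^{1/2}(I+O(\eta))V_0^{1/2}K(x)$, where $K(x)$ collects the Jacobians of the maps $\chi_g$. The matrix $K(x)$ is symmetric, lies between $0$ and $I$, and commutes with $V_0$. Hence
\begin{equation}\label{eq:theta}
G^{-1}\tilde V(x)G^{-1}=\Theta(x)+O(\eta),\qquad 0\preceq\Theta(x):=G^{-2}V_0K(x)\preceq I ,
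\end{equation}
with $\Theta(x)$ symmetric. Moreover, $\chi_g$ is $1$-Lipschitz, and the second derivatives of $\tilde\sigma_g$ are $O(1/\eta)$.

\emph{Step 2: evolution of the gradient.} Write $x^{g\to a}$ for $x$ with group $g$ set to $a$. Take $f_0$ with values in $[0,1]$, and let $f=f_s=\tilde P_sf_0$. Let $u_g(x)\in\R^{\X_g}$ be the vector $(f(x^{g\to a}))_a$, centered to have sum zero. It does not depend on $x_g$. We have $\partial_sf=\gen f$, where
\[
\gen f(x)=\sum_j\sum_{a'\in\X_j}p_j(x)(a')\left(f(x^{j\to a'})-f(x)\right)=\sum_j\ip{p_j(x)-x_j}{u_j(x)} .
\]
For a vector-valued function $u$, we apply $\gen$ to each coordinate, and we put
\[
\Gamma(u)(x)=\sum_{j,a'}p_j(x)(a')\,|u(x^{j\to a'})-u(x)|^2 .
\]
We claim that
\begin{equation}\label{eq:grad}
\partial_su=\gen u-u+J\tilde V^\top u+O\Big(\frac\delta\eta|u|+\sqrt{\delta\,\Gamma(u)}\Big).
\end{equation}
To prove this, fix $x$ and $g$. For $a\in\X_g$, let $\bar x=x^{g\to a}$ and $d_j=p_j(\bar x)-p_j(x)$. Then
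\begin{align*}
\gen f(\bar x)={}&\ip{p_g(x)-a}{u_g(x)}+\sum_{j\ne g}\ip{p_j(x)-x_j}{u_j(\bar x)}\\
&+\sum_{j\ne g}\ip{d_j}{u_j(x)}+\sum_{j\ne g}\ip{d_j}{u_j(\bar x)-u_j(x)} .
\end{align*}
We obtain $\partial_su_g(x)$ by regarding this expression as a vector indexed by $a$ and centering it. The first term gives $-u_g(x)$. The second equals $\sum_{j\ne g,\,a'}p_j(x)(a')(f(\bar x^{j\to a'})-f(\bar x))$, and gives $\gen u_g(x)$.

In the third term, $d_j=\tilde V_j(x)J_{jg}(a-x_g)+O(\|J_{gj}\|^2/\eta)$. The columns of $J_{gj}$ sum to zero, so this term gives
\[
(J\tilde V^\top u)_g+O\Big(\eta^{-1}\sum_j\|J_{gj}\|^2|u_j|\Big).
\]
By the Schur test, these errors form a vector of norm $O(\delta|u|/\eta)$ as $g$ varies.

In the fourth term we exchange the roles of $g$ and $j$. The entries of $d_j$ sum to zero, so
\begin{align*}
\ip{d_j}{u_j(\bar x)-u_j(x)}&=\sum_{a'}d_j(a')\left(f(\bar x^{j\to a'})-f(x^{j\to a'})\right)\\
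&=\sum_{a'}d_j(a')\,\ip{a-x_g}{u_g(x^{j\to a'})-u_g(x)} .
\end{align*}
By~\eqref{eq:ratio}, $|d_j(a')|\le O(\|J_{gj}\|)\,p_j(x)(a')$. The Cauchy--Schwarz inequality now bounds the fourth term by $O(\sqrt{\delta\,\Gamma(u_g)})$. Since $\sum_g\Gamma(u_g)=\Gamma(u)$, this proves~\eqref{eq:grad}.

Now let $w=Gu$, so that $|u|\le|w|/\eta$ and $\Gamma(u)\le\Gamma(w)/\eta^2$. By~\eqref{eq:delta}, \eqref{eq:theta} and~\eqref{eq:grad},
\begin{equation}\label{eq:w}
\partial_sw=\gen w-w+W\Theta w+O\left(\eta|w|+\sqrt{\eta\,\Gamma(w)}\right).
\end{equation}

\emph{Step 3: a contracting form.} Let $Q=(2I-W)^{-1}$. The eigenvalues of $W$ lie in $[-2\beta,\,1-\rho/2]$. Therefore $\gamma I\preceq Q\preceq I$, and
\[
\|WQ\|\le\max\Big\{\frac{1-\rho/2}{1+\rho/2},\ \frac{\beta}{1+\beta}\Big\}\le1-\gamma\rho .
\]
As $\|2\Theta-I\|\le1$, we get
\begin{equation}\label{eq:lyap}
2\ip{Qw}{-w+W\Theta w}=-|w|^2+\ip{WQw}{(2\Theta-I)w}\le-\gamma\rho|w|^2 .
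\end{equation}
Let $\Phi=\ip{w}{Qw}$. Expanding the square gives $\gen\Phi\ge2\ip{Qw}{\gen w}+\gamma\Gamma(w)$. Together with~\eqref{eq:w} and~\eqref{eq:lyap}, this yields
\begin{align*}
\partial_s\Phi-\gen\Phi&\le-\gamma\rho|w|^2+O\left(\eta|w|^2+|w|\sqrt{\eta\,\Gamma(w)}\right)-\gamma\Gamma(w)\\
&\le-(\gamma\rho-O(\eta))|w|^2\ \le\ -\frac{\gamma\rho}2\,\Phi
\end{align*}
when $c_1$ is small enough. By the maximum principle,
\[
\max_x\Phi_s\le e^{-\gamma\rho s/2}\max_x\Phi_0\le2qn\,e^{-\gamma\rho s/2}.
\]
Hence $|u|=O(\sqrt n/\eta)\,e^{-\gamma\rho s/4}$ at every state. Changing one group changes $f_s$ by at most $\sqrt2\max|u|$, and at most $n$ changes lead from $x$ to $x'$. The lemma follows by taking the supremum over $f_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mix}}

Fix $c_1$ small enough for the lemmas above. Given $S_0$, $S_1$ and $\e_S$, the entity $\e$ has distribution $\Omega(\cdot\mid\e_S)$. Let $\e'$ be a conditionally independent copy. This distribution is stationary, so by convexity the quantity in the theorem is at most
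\[
\E\|P^S_s(\e,\cdot)-P^S_s(\e',\cdot)\|_{\TV}\le2\,\E\|P^S_s(\e,\cdot)-\tilde P_s(\e,\cdot)\|_{\TV}+\E\|\tilde P_s(\e,\cdot)-\tilde P_s(\e',\cdot)\|_{\TV}.
\]

For the first term, run both chains from $\e$ with the same clocks, and couple them to agree until the resampling chain leaves $\Win$. Condition on the clocks. Before each step, the state of the resampling chain has the same joint distribution with $(S_0,S_1,\e_S)$ as $\e$ does. By Lemma~\ref{lem:window}, it lies outside $\Win$ with probability at most $\kappa$. The first term is thus at most $2ns\kappa$.

For the second term, Markov's inequality gives $\nu(\Win^c)\le\eta^3$ except with probability $\kappa/\eta^3$. Lemmas~\ref{lem:stable}, \ref{lem:strict} and~\ref{lem:clip} then apply in turn. The total is at most
\[
2ns\kappa+\kappa/\eta^3+qn\,e^{-\rho^2/(280\delta)}+O(n^{3/2}/\eta)\,e^{-\gamma\rho s/4}.
\]
For $s\le\rho^2/\delta$ this is $O(n^2\rho^{-3})(e^{-c\rho s}+e^{-c\rho^3/\delta})$. For larger $s$ we use the bound at time $\rho^2/\delta$, since the distance to stationarity never increases. Substituting $\rho=t^b/2$ completes the proof. \qed

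\section{Algorithms}\label{sec:algo}

\subsection{A Known Space}

{\bf Score Computation Algorithm} The algorithm has a cutoff $\tau$, a running time $s$ and a number of rounds $R$. Each round proceeds as follows.
\begin{enumerate}
\item Draw $t$ uniformly from $[\tau,1-\tau]$, and draw $S\sim t$.
\item Run the resampling chain from $\e^\star$, with pinned set $S$, until time $s$. Let $x$ be its final state.
\item Evaluate $L(x)$, and for every feature $F_i$ record
\[
Z_i=(1-2\tau)\,L(x)\,\frac{\mathbf 1[i\in S]-t}{t(1-t)} .
\]
\end{enumerate}
The output $\hat\phi_i$ is the average of $Z_i$ over the $R$ independent rounds. Reusing one evaluation for all features is a standard device; see, e.g.,~\cite{KBMH}. The algorithm makes $R$ calls to $L$ and at most $Rns$ resampling steps in expectation. Given $h$ and $J$, a step takes $O(n)$ arithmetic operations.

\begin{theorem}\label{th:main}
Let $\Omega$ be a $(\beta,\delta)$-mean-field space, and let $L$ be any classifier with values in $[0,1]$. Let $0<\varepsilon,\alpha\le1/2$ and $\lambda=\ln(n/(\varepsilon\alpha))$, and assume
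\[
\delta\lambda\le c\,\varepsilon^{3b}.
\]
Run the algorithm on $\e^\star\sim\Omega$ with $\tau=\varepsilon/4$ and $s=C\lambda/\varepsilon^b$.
\begin{enumerate}
\item[(a)] If $R=\lceil C\lambda\varepsilon^{-2}\ln(1/\varepsilon)\rceil$, then $\max_i|\hat\phi_i-\SHAP(\e^\star,F_i)|\le\varepsilon$ with probability at least $1-\alpha$.
\item[(b)] If $R=\lceil n\varepsilon^{-1}\ln(4/\varepsilon)\rceil$, then $\sum_i(\hat\phi_i-\SHAP(\e^\star,F_i))^2\le30\varepsilon$ with probability at least $0.9-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the ideal algorithm, which draws $x$ exactly from $\Omega(\cdot\mid\e^\star_S)$. Given $\e^\star$, couple it with ours round by round. By Theorem~\ref{th:mix}, the two differ with probability at most
\[
R\cdot O(n^2\tau^{-3b})\left(e^{-c'\tau^bs}+e^{-c'\tau^{3b}/\delta}\right),
\]
where $c'$ is the constant of that theorem. The prefactor is $e^{O(\lambda)}$, so this is at most $\alpha/2$ for large $C$ and small $c$. It remains to analyze the ideal algorithm.

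For $S\sim t$ we have
\[
\E\left[v(S)(\mathbf 1[i\in S]-t)\right]=t(1-t)\,\E\left[v(S\cup\{i\})-v(S\setminus\{i\})\right].
\]
So $\E[Z_i\mid\e^\star]$ is the integral~\eqref{eq:owen} restricted to $[\tau,1-\tau]$. Its difference from the true score is
\[
B_i=\E\left[c_i\,\mathbf 1[t_i\notin[\tau,1-\tau]]\ \middle|\ \e^\star\right].
\]
Moreover, $|Z_i|\le1/\tau$ and $\E[Z_i^2\mid\e^\star]\le\int_\tau^{1-\tau}\frac{dt}{t(1-t)}\le2\ln(1/\tau)$.

For (a), we have $|B_i|\le2\tau=\varepsilon/2$. By Bernstein's inequality, each $\hat\phi_i$ is within $\varepsilon/2$ of its conditional mean, except with probability $\alpha/(2n)$.

For (b), the Cauchy--Schwarz inequality gives $B_i^2\le2\tau\,\E[c_i^2\mid\e^\star]$. Fix the arrival times. As $\e^\star\sim\Omega$, the contributions in order of arrival are the increments of the Doob martingale of $L(\e^\star)$. Hence $\sum_i\E[c_i^2]=\operatorname{Var}(L)\le1/4$. The expected sum of squared errors is therefore at most $\tau/2+2n\ln(1/\tau)/R\le3\varepsilon$, and Markov's inequality applies.
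\end{proof}

For example, take ungrouped features on any graph of maximum degree $k$, with interactions of size $O(1/k)$. The attainable error is $O((\log n/k)^{1/3})$. It tends to zero as soon as the degree outgrows $\log n$, and it is $\tilde O(n^{-0.1})$ when $k=n^{0.3}$. Part (b) remains informative when the classifier spreads its weight over many features, so that every individual score is small.

\subsection{A Space Known Through a Sample}

In practice we have a table $T$ of entities instead of $h$ and $J$. We do not have to learn the joint distribution. It is enough to predict each group from the others, as in Besag's pseudolikelihood method~\cite{Besag}. The argument below follows the analysis of learned Gibbs samplers in~\cite{KLV}.

\begin{theorem}\label{th:learn}
In the setting of Theorem~\ref{th:main}, suppose that the groups, $\beta$ and a bound $H$ on the absolute values of the entries of $h$ are known, while $h$ and $J$ are not. Let $T$ consist of
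\[
N\ge qn(H+1)^2(Rns/\alpha)^4
\]
independent entities from $\Omega$, independent of $\e^\star$. In polynomial time one can fit conditional distributions to $T$ such that, when the algorithm uses them, Theorem~\ref{th:main} holds with failure probabilities increased by at most $\alpha$.
\end{theorem}

\begin{proof}
The distribution of $x_g$ given the other groups is a multinomial logistic model. Its parameters $(h_g,(J_{gj})_j)$ have Euclidean norm at most $B=\sqrt q(H+1)$. The logarithmic loss is convex in these parameters, and its gradient has norm at most $\sqrt{2n}$. Projected stochastic gradient descent with averaging therefore has expected excess loss at most $B\sqrt{2n/N}$~\cite[Ch.~14]{SB}.

The excess loss is the mean Kullback--Leibler divergence between the true and the fitted conditional distributions. By the chain rule, this mean does not increase when both are also conditioned on the pinned features of $g$. By Pinsker's and Jensen's inequalities, a true step and a fitted step from a state $x\sim\Omega$ differ by at most $(B^2n/N)^{1/4}$ in expected total variation.

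Fix the pinned sets and the clocks. Every state of the true chain has distribution $\Omega$, because $\e^\star$ does, and it is independent of $T$. We can thus couple the two algorithms step by step, and they separate with probability at most $Rns\,(B^2n/N)^{1/4}\le\alpha$.
\end{proof}

The same coupling shows that logarithmically many bits of precision suffice for the conditional probabilities in each step.

\section{Hardness}\label{sec:hard}

We now show that mean-field spaces are intractable in the usual sense, and that Theorem~\ref{th:main} needs both a typical entity and a lower limit on $\varepsilon$. In this section the features take values $\pm1$, we have $b=1$, the parameters are rational, and $L$ is a Boolean circuit. Both reductions replace each vertex of a graph by a large cluster of features. This is a standard technique for Ising models; see, e.g.,~\cite{GKK}.

\begin{theorem}\label{th:worst}
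There are absolute constants $\beta,\varepsilon_0>0$ such that, for every $\theta\in(0,1)$, the following problems are NP-hard over $(\beta,\delta)$-mean-field spaces with $\delta\le n^{-1+\theta}$: approximating $\E[L(\e)]$ within $\varepsilon_0$, and approximating a SHAP-score of an arbitrary given entity within $\varepsilon_0$.
\end{theorem}

\begin{proof}
There is a constant $\gamma_0\in(0,1)$ for which the following is NP-hard~\cite{BK}. Given a cubic graph with $N$ vertices and a number $K$, decide whether its maximum cut is at least $K$ or at most $K-\gamma_0N$.

Create $k=N^{\lceil2/\theta\rceil}$ features for each vertex $u$, and let $\mu_u$ be their average. Add one more feature $F_0$, so that $n=kN+1$. Define
\[
\operatorname{cut}(\e)=\sum_{\text{edges }uv}\frac{1-\mu_u\mu_v}2,\qquad \Omega(\e)\propto\exp(Bk\operatorname{cut}(\e)),\qquad B=\lceil8/\gamma_0\rceil .
\]
By~\eqref{eq:ising}, we can take $\beta=3B$ and $\delta=3B^2/k$, which is at most $n^{-1+\theta}$ for large $N$. The feature $F_0$ is uniform and independent of the others. Let $L(\e)=1$ if $F_0=1$ and $\operatorname{cut}(\e)>K-\gamma_0N/2$, and $L(\e)=0$ otherwise. Let $\e^\star$ be the all-ones entity.

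The value $\operatorname{cut}(\e)$ is the expected size of a random cut, so it never exceeds the maximum cut. In a no-instance, $L$ is therefore identically zero, and so are its mean and its scores.

Consider a yes-instance, and a set $S$ of at most $\gamma_0kN/12$ features other than $F_0$. Changing one feature changes $\operatorname{cut}$ by at most $3/k$. So some entity that agrees with $\e^\star$ on $S$ has $\operatorname{cut}\ge K-\gamma_0N/4$. For a fixed value of $F_0$, the entities with $\operatorname{cut}\le K-\gamma_0N/2$ have total weight at most $2^{kN}e^{-2kN}<1$ times the weight of that entity. Hence
\[
\Pr[\operatorname{cut}(\e)>K-\gamma_0N/2\mid\e_S=\e^\star_S]\ge1/2 .
\]
Taking $S=\emptyset$ gives $\E[L(\e)]\ge1/4$. The contribution of $F_0$ after any set $S$ is half of the displayed probability, so it is never negative. The number of features that precede $F_0$ is uniform on $\{0,\dots,kN\}$, and is at most $\gamma_0kN/12$ with probability at least $\gamma_0/24$. Thus $\SHAP(\e^\star,F_0)\ge\gamma_0/96$, and $\varepsilon_0=\gamma_0/200$ suffices.
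\end{proof}

\begin{theorem}\label{th:floor}
Fix $\theta>0$. Suppose that a randomized polynomial-time algorithm, given a $(6,\delta)$-mean-field space, a classifier and one entity $\e^\star\sim\Omega$, returns all SHAP-scores within $\delta^{1+\theta}$ with probability at least $0.9$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
We decide whether a graph on $N$ vertices has a clique of size at least $K\ge1$. All $o(1)$ terms refer to $N\to\infty$. Take integers $K\le\omega\le N$ and $0\le j\le N$. For a vertex set $A$ containing $\operatorname{ne}(A)$ non-adjacent pairs, let
\[
\psi(A)=3N\left(|A|(|A|-\omega)-N^2\operatorname{ne}(A)\right)-j|A|/\omega .
\]
Suppose that no clique is larger than $\omega$. Then the weight $e^{\psi(A)}$ is $1$ for the empty set and $e^{-j}$ for each $\omega$-clique. All other sets together have weight at most $2^Ne^{-3N}=o(1)$. Encoding $A$ by a sign vector makes $\psi$ a multilinear quadratic polynomial. Its quadratic coefficients are $O(N^3)$, and the absolute values of all its coefficients sum to $O(N^5)$.

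Let $k$ be odd, polynomial in $N$, and at least $N^{\max(24,\,2/\theta)}$. Create $k$ features for each vertex $u$, with average $\mu_u$. Let $\Omega_0$ be the distribution proportional to $\prod_u\exp(k\mu_u^2)$. Its clusters are independent, and their signs are uniform. The function $z^2$ plus the entropy of a sign with mean $z$ has nondegenerate maxima at $\pm m$, where $m=\tanh2m>0$. The usual estimate for binomial coefficients therefore gives
\[
\Pr_{\Omega_0}\left[\,\big||\mu_u|-m\big|>k^{-1/4}\,\right]\le O(k^2)\,e^{-c\sqrt k}.
\]
Take a rational $\hat m$ within $1/k$ of $m$, and define $\Omega\propto\Omega_0\cdot\exp(\psi(\mu/\hat m))$. The interactions are $2/k$ within a cluster and $O(N^3/k^2)$ between clusters. By~\eqref{eq:ising}, for large $N$ this is a $(6,\delta)$-mean-field space with $\delta=20/k$ and $n=kN$.

Let $\Omega'\propto\Omega_0\cdot\exp(\psi(\operatorname{sign}\mu))$. When every $|\mu_u|$ is within $k^{-1/4}$ of $m$, the two exponents differ by $O(N^5k^{-1/4})=o(1)$. Both exponents are always $O(N^5)=o(\sqrt k)$, so the remaining entities have negligible mass. Hence $\|\Omega-\Omega'\|_{\TV}=o(1)$. Under $\Omega'$, the sign vector has probability proportional to $e^\psi$.

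Let $L(\e)=1$ exactly when the signs of the clusters encode an $\omega$-clique. Draw $\e^\star$ from $\Omega_0$ conditioned on all signs being negative. This takes polynomial time, up to negligible error: in each cluster, draw the sum and then a uniform arrangement. The result is also $\Omega'$ conditioned on $A=\emptyset$. Since $L(\e^\star)=0$, equation~\eqref{eq:sum} turns a successful run of the algorithm into an estimate of $\E[L(\e)]$ with error $n\delta^{1+\theta}=o(1)$.

If there is no clique of size $K$, then for every $(\omega,j)$ we have $L=0$, and the distribution of $\e^\star$ is within $o(1)$ of $\Omega$. The estimate is then below $1/8$ with probability $0.9-o(1)$.

Otherwise, let $\omega$ be the clique number, let $M$ be the number of $\omega$-cliques, and take $j=\lceil\ln M\rceil$. The cliques have total weight in $(1/e,1]$. So $\E[L(\e)]\ge1/(1+e)-o(1)$, and the event $A=\emptyset$ has probability at least $1/2-o(1)$. Conditioning on this event multiplies the failure probability by at most $2+o(1)$. The estimate thus exceeds $1/8$ with probability at least $0.8-o(1)$.

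We decide the instance by trying all pairs $(\omega,j)$, with a majority vote over fresh entities for each pair.
\end{proof}

For ungrouped features, the best error attainable in polynomial time from the space and one typical entity thus lies between $\delta^{1+o(1)}$ and $O((\delta\log n)^{1/3})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Discussion}

The request in~\cite{BLSSV} was for probability spaces that capture dependence and support efficient black-box explanations. Mean-field spaces do both, for typical entities and up to a small additive error. Over them, SHAP can be approximated from the same conditional distributions as RESP, although computing the mean of the classifier is NP-hard. Equation~\eqref{eq:sum} creates no contradiction. The hard part of the computation sits in the first few levels of the SHAP-score, which can dominate the sum of all scores while adding little to any one of them.

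Our results have limits. They cover pairwise interactions, and strong interactions only inside bounded groups. We have not optimized the constants or run experiments, so we make no claim about tables with a few dozen features. We do not know the right exponent between $1/3$ and $1$, or whether the factor $\log n$ in the condition on $\delta$ can be removed while keeping polynomial time. Finally, the proof of Theorem~\ref{th:floor} does not apply to an algorithm that also receives a sample $T$. Whether such a sample allows arbitrarily small error is open.

\end{document}
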